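\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\def\Kc{{\cal K}}
\def\Lc{{\cal L}}
\def\Sc{{\cal S}}
\def\Xc{{\cal X}}
\def\Zc{{\cal Z}}
\def\R{{\mathbb R}}
\def\KL{{\rm KL}}
\def\ep{\varepsilon}

\begin{document}

\title{\bf The Outlier Capacity of Contamination Models:\\ Sibson Information and the Best Contamination Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A contamination model mixes a normal regression with a parameter-free density that is meant to absorb outliers. We ask which density absorbs the most outliers for a given prior, and how many it absorbs. Among positive densities with heavier than normal tails, the answer is governed by a version $J_m$ of Sibson's information of order $m$ between the parameter and one observation. Some density rejects every finite set of diverging outliers if and only if all $J_m$ are finite. With $n$ clean observations, every prior and density have a sharp breakdown threshold, and the best attainable threshold is $mJ_m\sim nD$, where $D$ is the evidence per clean observation. For the conjugate prior, the Student-$t$ density withstands a bounded number of outliers, whereas the optimum is $2nD/(3\log n)$. For the horseshoe prior, two outliers defeat every such density. These limits disappear when the density vanishes on an interval containing a fraction $\rho$ of the clean responses. Student-$t$ tails with $\alpha$ degrees of freedom then give complete outlier rejection and breakdown point exactly $\rho/(\rho+\alpha)$, under every prior of full support.
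\end{abstract}

\section{Introduction}
\label{sec:intro}

Bayesian treatments of outliers go back to the mixture model of \cite{bt} and the rejection theory of \cite{oh}. A posterior distribution is called robust if it converges to the posterior given the remaining data when some observations diverge. With an unknown scale, this property was obtained from log-regularly varying errors by \cite{des}, \cite{gdb} and \cite{his22}. Student-$t$ errors with $\alpha$ degrees of freedom give a limit when the fraction of outliers is below $1/(1+\alpha)$, but each outlier leaves a factor $\sigma^\alpha$ in it \citep{gag}.

\cite{his23} removed that factor by using the contamination model
\begin{align}
y_i\sim(1-s)\,{\rm N}(y_i\mid x_i^\top\beta,\sigma^2)+s f_1(y_i), \label{eq:model}
\end{align}
in which $f_1$ does not involve $(\beta,\sigma)$. They proved robustness against $m$ outliers that diverge along a line in general position, under conditions that match the tails of $f_1$ with those of the prior. For a conjugate prior with $\sigma^2\sim{\rm IG}(A,B)$ and a Student-$t$ density $f_1$, the dividing line is $m\alpha=2A$. For a log-Pareto density, every $m$ is allowed.

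Since $f_1$ is detached from the parameters, it can be designed to suit the prior. This raises the question of the present paper: \emph{which contamination density tolerates the most outliers, and how many does it tolerate?} We let the outliers take arbitrary values, as in the theory of breakdown points \citep{dh}, and we impose no tail condition on the prior.

The following heuristic explains the form of the answer. Give weight one to the explanation that assigns all observations to $f_1$. If the regression fits the $n$ clean observations, the weight is about $e^{nD}$ for a constant $D$. If it fits the $m$ outliers and leaves all clean observations to $f_1$, the weight can be about
\begin{align}
e^{\Lambda(m)}=\sup_{(x_1,y_1),\dots,(x_m,y_m)}E\Big[\prod_{i=1}^m\frac{{\rm N}(y_i\mid x_i^\top\beta,\sigma^2)}{f_1(y_i)}\Big], \label{eq:Lambda}
\end{align}
where $E$ is the prior expectation. This is the largest Bayes factor that $m$ points can produce for the regression against $f_1$. We prove that $\Lambda(m)=nD$ is the breakdown threshold, and we minimize $\Lambda(m)$ over $f_1$. The minimum is given by the information measure of \cite{sib}. For the conjugate prior, the minimizer has Student-$t$ tails with $2A/m$ degrees of freedom. Thus the dividing line of \cite{his23} describes the solution of a minimax problem.

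The threshold is always $o(n)$, because discarding a clean observation has a finite cost. We then show that making this cost infinite for some observations, by cutting a gap in $f_1$, gives a positive breakdown point that does not depend on the prior.

Several earlier works concern the number of outliers. \cite{hen} studied the breakdown of maximum likelihood in mixtures with a noise component, and found that a uniform density on the range of the data gives little protection while an improper constant density does better. \cite{mar} defined a breakdown point for posteriors and studied it for one-dimensional parameters. \cite{as} extended the rejection theorem for (\ref{eq:model}) to response vectors at a fixed sample size. They observed that configurations which discard the clean data can destroy rejection, and excluded them by capping the number of flagged observations. \cite{hks} allow a positive fraction of outliers in a quantile regression model, provided that the outliers grow faster than a large power of $n$. To our knowledge, neither a sharp threshold for (\ref{eq:model}) with arbitrary outliers and priors nor an optimal choice of $f_1$ has been given before.

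Section~\ref{sec:main} states the general results, and Section~\ref{sec:ex} evaluates them for standard priors. All proofs are in the Supplementary Material.

\section{Contamination Densities and Outlier Capacity}
\label{sec:main}

Write $\theta=(\beta,\sigma)\in\Theta=\R^p\times(0,\infty)$ and $z=(x,y)\in\Zc=\Xc\times\R$, where $\Xc\subset\R^p$ is compact and contains a nonzero vector. Let $\phi_\theta(z)={\rm N}(y\mid x^\top\beta,\sigma^2)$. The prior $\Pi$ is any probability measure with support $\Theta$. The clean observations $z_\Kc$ are indexed by $\Kc$, with $|\Kc|=n$. The outliers $z_\Lc$ are $m=|\Lc|$ additional points of $\Zc$.

We call a density $f_1:\R\to(0,\infty]$ \emph{diffuse} if
\begin{align}
\inf_{y}e^{\ep y^2}f_1(y)>0\quad\text{for every }\ep>0. \label{eq:diffuse}
\end{align}
All densities in the robustness theorem of \cite{his23} are diffuse, and we assume (\ref{eq:diffuse}) everywhere except in Theorem~\ref{thm:gap} and its applications. Put $w_\theta(z)=\phi_\theta(z)/f_1(y)$. Any ratio with denominator $f_1(y)=\infty$ is read as zero. The likelihood is proportional to $\prod_i\{s+(1-s)w_\theta(z_i)\}$.

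For a probability measure $Q$ on $\Theta$, define
\begin{align*}
g_m(y;Q)=\sup_{x\in\Xc}\Big\{\int\phi_\theta(x,y)^m\,Q(d\theta)\Big\}^{1/m},\qquad
g_m=g_m(\cdot\,;\Pi),\qquad J_m=\log\int g_m(y)\,dy .
\end{align*}
If $\Xc$ is a single point and $m>1$, then $mJ_m/(m-1)$ is Sibson's information of order $m$ between $\theta$ and $y$. The sequence $J_m$ depends only on $\Pi$ and $\Xc$, and it increases to infinity (Lemma~\ref{lem:holder}).

We begin with fixed clean data and fixed $s\in(0,1)$. Let $\Pi_\Kc$ be the posterior given $z_\Kc$, and let $\KL(z_\Lc)=\KL\{\Pi_\Kc\,\|\,\Pi(\cdot\mid z_\Kc,z_\Lc)\}$, with value $\infty$ if the second posterior is improper. This is the divergence examined numerically by \cite{his23}. We call the posterior \emph{$m$-robust} if $\Pi_\Kc$ is proper, $\KL$ is bounded on $\Zc^m$, and $\KL(z_\Lc)\to0$ uniformly as $\min_{i\in\Lc}|y_i|\to\infty$. The outliers may be tied or may diverge at different rates.

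\begin{thm}
\label{thm:fixed}
\begin{itemize}
\item[\rm(i)] If $\Pi_\Kc$ is proper, the posterior is $m$-robust if and only if the ratio $g_m(y;\Pi_\Kc)/f_1(y)$ is bounded and tends to zero as $|y|\to\infty$.
\item[\rm(ii)] If $J_m=\infty$, the posterior is not $m$-robust for any diffuse density or any clean data.
\item[\rm(iii)] There is a diffuse density for which the posterior is $m$-robust for all $m$ and all clean data if and only if $J_m<\infty$ for all $m$.
\end{itemize}
\end{thm}

Theorem~\ref{thm:fixed} does not say how much harm the outliers do before they are far enough away to be rejected. To measure this, let the clean observations be independent with a common law $P_0$, which need not belong to the model. Assume that
\begin{align}
&P_0(x^\top u=0)=0\ \text{ for all }u\ne0,\quad\text{and $y$ given $x$ has a density bounded by some $b$}, \label{eq:C1}\\
&E_0\log^+\{1/f_1(y)\}<\infty. \label{eq:C2}
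\end{align}
Condition (\ref{eq:C1}) allows an intercept with continuous covariates. We also allow $s$ to have a prior $\mu$ on $(0,1)$, independent of $\theta$. Let $\Sc\subset[0,1]$ be its closed support and $\bar s=\max\Sc$. Define
\begin{align*}
M(s,\theta)=E_0\log\{s+(1-s)w_\theta(z)\},\qquad M^*=\sup_{\Sc\times\Theta}M,\qquad D=M^*-\log\bar s ,
\end{align*}
and let $\Theta^*$ be the set of $\theta$ such that $M(s,\theta)=M^*$ for some $s\in\Sc$.

There are two main cases, and $D>0$ in both. If $s$ is fixed, then $D=\sup_\theta E_0\log\{1+(1-s)w_\theta/s\}$. If $s$ has a beta prior and the clean data follow the normal regression with parameter $\theta_0$, then
\begin{align*}
\Theta^*=\{\theta_0\},\qquad D=E_0\log\{\phi_{\theta_0}(z)/f_1(y)\}.
\end{align*}
Indeed, $M(0,\theta_0)-M(s,\theta)$ is the Kullback--Leibler divergence between the true model and (\ref{eq:model}). If it vanishes, the tails of $f_1$ force $s=0$, and then (\ref{eq:C1}) forces $\theta=\theta_0$.

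In what follows, an improper posterior is taken to give mass zero to compact sets.

\begin{thm}
\label{thm:threshold}
Assume (\ref{eq:C1}), (\ref{eq:C2}) and $D>0$. Then $D$ is finite and $\Theta^*$ is nonempty and compact. Let $(m_n)$ be a sequence of positive integers.
\begin{itemize}
\item[\rm(i)] If $\limsup_n\Lambda(m_n+p)/n<D$, then for every open set $O\supset\Theta^*$, almost surely,
\begin{align*}
\sup_{|\Lc|\le m_n}\ \sup_{z_\Lc}\ \Pi(\theta\notin O\mid z_\Kc,z_\Lc)\to0 .
\end{align*}
\item[\rm(ii)] If $\liminf_n\Lambda(m_n)/n>D$, there are nonrandom configurations $z_\Lc$ of $m_n$ outliers such that, almost surely, $\Pi(\theta\in U\mid z_\Kc,z_\Lc)\to0$ for every compact $U\subset\Theta$.
\end{itemize}
Both convergences are exponentially fast in $n$.
\end{thm}

Below the threshold, the posterior concentrates where it would without outliers. Above it, the posterior can be driven out of every compact set. We say that a model has \emph{capacity} $m_n^*$ if, for every $\ep>0$, the posterior concentrates on a fixed compact set under any $(1-\ep)m_n^*$ outliers, and some $(1+\ep)m_n^*$ outliers drive it out of every compact set. For example, $\Lambda(m)\sim c\,m\log m$ gives capacity $nD/(c\log n)$.

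The next theorem optimizes over $f_1$.

\begin{thm}
\label{thm:best}
\begin{itemize}
\item[\rm(i)] Every diffuse density satisfies $\Lambda(m)\ge mJ_m$. If $J_m<\infty$, equality is attained by the diffuse density $e^{-J_m}g_m$, and by no other density up to null sets.
\item[\rm(ii)] If $J_m<\infty$ for all $m$, there is a diffuse density $f^*$ such that every density $f_1\ge\ep f^*$, $\ep>0$, satisfies
\begin{align*}
\Lambda(m)\le m\{J_m+2\log(J_m+2)+1+\log(1/\ep)\}\quad\text{for all }m .
\end{align*}
In particular, $\Lambda(m)\sim mJ_m$.
\item[\rm(iii)] In the setting of (ii), let $f$ be any diffuse density. As $\ep\to0$, the constant $D$ of $(1-\ep)f+\ep f^*$ converges to that of $f$.
\end{itemize}
\end{thm}

For a single design point, the density in (i) is the $\alpha$-normalized maximum likelihood distribution of \cite{bg}, with order $m$. Once $\Lambda$ is expressed through $g_m$, its optimality follows from the argument of \cite{sht}.

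Theorems~\ref{thm:threshold} and \ref{thm:best} answer our question for diffuse densities. None can pass the threshold
\begin{align*}
mJ_m\sim nD ,
\end{align*}
and, when all $J_m$ are finite, any density can be brought to it by a small modification that depends on neither $m$ nor $n$. The center of $f_1$ affects the constant $D$, but the factor $J_m$ is set by the prior. Since $J_m\to\infty$, the asymptotic breakdown point is zero for every diffuse density.

A linear capacity therefore calls for a density that is not diffuse. Let $H$ be a bounded interval, and suppose that, for some $c,\alpha>0$,
\begin{align}
f_1(y)=0\ \ (y\in H),\qquad c(1+|y|)^{-1-\alpha}\le f_1(y)<\infty\ \ (y\notin H). \label{eq:gap}
\end{align}
Let $h=f_1+1_H$. Redefine $w_\theta(z)=\phi_\theta(z)/h(y)$, and define $M$ and $\Theta^*$ with $s1\{y\notin H\}+(1-s)w_\theta$ in place of $s+(1-s)w_\theta$. As before, $\Theta^*=\{\theta_0\}$ for normal clean data and a beta prior on $s$.

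\begin{thm}
\label{thm:gap}
Assume (\ref{eq:gap}).
\begin{itemize}
\item[\rm(i)] Fix $s$ and the clean data. Suppose that $k$ clean responses lie in $H$ and that the corresponding vectors $z_i$ span $\R^{p+1}$. If $m\alpha\le k$, the posterior is $m$-robust for every $\Pi$. If $m\alpha<k-p$, it is also $m$-robust for the improper prior $d\beta\,d\sigma/\sigma$.
\end{itemize}
For the remaining parts, assume (\ref{eq:C1}), $E_0\log(1+|y|)<\infty$ and $\rho=P_0(y\in H)>0$.
\begin{itemize}
\item[\rm(ii)] If $\limsup_n m_n/n<\rho/\alpha$, there is a compact set whose posterior probability tends to one almost surely, uniformly over all configurations of at most $m_n$ outliers. Moreover, $\Theta^*$ is nonempty and compact, and for every open $O\supset\Theta^*$ there is $\ep>0$ such that the same holds for $O$ when $m_n\le\ep n$.
\item[\rm(iii)] Suppose also that $f_1(y)\le C(1+|y|)^{-1-\alpha}$. If $\liminf_n m_n/n>\rho/\alpha$, there is a sequence $\omega_n\to\infty$ such that any $m_n$ outliers with $\omega_n\le|y_i|\le2\omega_n$ make the posterior probability of every compact set tend to zero almost surely.
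\end{itemize}
\end{thm}

Student-$t$ tails with a gap thus have capacity $n\rho/\alpha$. As a fraction of the whole sample, the breakdown point is $\rho/(\rho+\alpha)$. When $\rho$ is near one, this approaches the fraction $1/(1+\alpha)$ of \cite{gag}, and now the outliers leave no trace in the limit. Compared with \cite{his23}, part (i) needs no bound on the prior density, no prior moment and no general position of the outliers.

The gap has a price. It uses rough knowledge of where the responses lie, and an outlier inside $H$ is never flagged. The model is not equivariant, which is why the breakdown point can exceed $1/2$. Related devices are the zero assumption of \cite{efr}, the non-local densities of \cite{jr}, which \cite{kvc} use as an outlier component, and the anchored mixtures of \cite{kp}. Our contribution here is the rejection theorem and the exact breakdown point.

\section{Examples}
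\label{sec:ex}

We consider the priors discussed by \cite{his23}. Their log-Pareto density, and a density that will turn out to be optimal, are
\begin{align*}
f^{\rm heavy}(y)=\frac{\gamma/2}{(1+|y|)\{1+\log(1+|y|)\}^{1+\gamma}},\qquad
f^\circ(y)=\frac{1}{4|y|\,l(y)\log^2 l(y)},
\end{align*}
where $\gamma>0$, $l(y)=e+\big|\log|y|\big|$ and $f^\circ(0)=\infty$.

\begin{prop}
\label{prop:normal}
Let $\beta\mid\sigma\sim{\rm N}(0,\sigma^2V)$ with $V$ positive definite.
\begin{itemize}
\item[\rm(i)] Let $\sigma^2\sim{\rm IG}(A,B)$. As a function of $y$, $\{E\phi_\theta(x,y)^m\}^{1/m}$ is proportional to the Student-$t$ density with $2A/m$ degrees of freedom and squared scale $B(1+m\,x^\top Vx)/A$. If $f_1(y)\asymp(1+|y|)^{-1-\alpha}$, then $\Lambda(m)<\infty$ if and only if $m\alpha\le2A$, and the posterior is $m$-robust if and only if $m\alpha<2A$.
\item[\rm(ii)] If $\sigma^2$ has a gamma or scaled-beta prior and $f_1$ is bounded, then $\Lambda(m)=\infty$ for all large $m$.
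\item[\rm(iii)] For each of these three priors, $J_m=\frac32\log m+O(1)$, and $\Lambda(m)\sim\frac32m\log m$ whenever $f_1\ge\ep f^\circ$.
\item[\rm(iv)] For the inverse-gamma prior and $f_1=f^{\rm heavy}$, we have $\Lambda(m)=(\frac32+\gamma)m\log m+O(m)$.
\end{itemize}
\end{prop}

\begin{prop}
\label{prop:hs}
Suppose that some $x\in\Xc$ has a nonzero $j$th coordinate. Suppose that the prior density is at least $c(1+|\beta_j|)^{-1-\nu}$ whenever $\sigma\in[1,2]$ and the other coefficients lie in $[-1,1]$. Then $J_m=\infty$ for $m\ge1+\nu$.
\end{prop}

The horseshoe density is bounded below by a multiple of $(1+\beta_j^2)^{-1}$ \citep[Theorem~1]{cps}, so it has $\nu=1$ and $J_2=\infty$. Two tied outliers therefore break the posterior for every diffuse $f_1$, however large the clean sample. This is consistent with \cite{his23}, whose Lemma~1 takes the outliers in general position.

Table~\ref{tab} collects the capacities. The failure of bounded densities under the gamma and scaled-beta priors comes from responses near zero, which collapse $\sigma$. The pole of $f^\circ$ absorbs them.

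\begin{table}[htbp]
\centering
\caption{Capacity with $n$ clean observations. ``Bounded'' means that a number of outliers not depending on $n$ causes breakdown. The constant $D$ is that of the density in use.}
\label{tab}
\vspace{6pt}
\small
\begin{tabular}{lcccc}\toprule
Prior & Student-$t$ & $f^{\rm heavy}$ & Best diffuse & Student-$t$ with gap\\ \midrule
Normal, inverse-gamma & bounded & $\dfrac{nD}{(3/2+\gamma)\log n}$ & $\dfrac{2nD}{3\log n}$ & $n\rho/\alpha$\\[12pt]
Normal, gamma & bounded & bounded & $\dfrac{2nD}{3\log n}$ & $n\rho/\alpha$\\[12pt]
Normal, scaled-beta & bounded & bounded & $\dfrac{2nD}{3\log n}$ & $n\rho/\alpha$\\[12pt]
Horseshoe & at most 1 & at most 1 & at most 1 & $n\rho/\alpha$\\ \bottomrule
\end{tabular}
\end{table}

The numerical study of \cite{his23} uses $\alpha=3$, $\gamma=3/2$ and $A\in\{1/10,2\}$. With polynomial tails and $A=2$, the posterior is $1$-robust but not $2$-robust, for any clean data. With log-Pareto tails, the capacity is $nD/(3\log n)$, half of what an arbitrarily small admixture of $f^\circ$ achieves. With polynomial tails and $A=1/10$, their posterior fails to reject a single outlier. Their clean responses are $2.1$, $2.9$, $4.1$ and $4.9$, at four equally spaced design points. Cutting the gap $H=[-5,5]$ in the same density gives $k=4\ge\alpha$, so Theorem~\ref{thm:gap}(i) restores robustness with the prior unchanged.

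\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
{\Large\bf Supplementary Material for ``The Outlier Capacity of Contamination Models''}
\end{center}

\section{Basic Lemmas}

We write $\|\cdot\|_m$ for the norm of $L^m(\Pi)$. Positive constants $c$ and $C$ may change from line to line. By (\ref{eq:diffuse}) or (\ref{eq:gap}), for every compact $U\subset\Theta$,
\begin{align}
\sup_{\theta\in U,\,x\in\Xc}w_\theta(x,y)\ \text{ is bounded in $y$ and tends to $0$ as }|y|\to\infty. \label{s:local}
\end{align}
The function $g_m(\cdot\,;Q)$ is lower semicontinuous by Fatou's lemma, and hence measurable.

\begin{lem}
\label{lem:holder}
For diffuse $f_1$,
\begin{align*}
e^{\Lambda(m)/m}=\sup_z\|w_\theta(z)\|_m=\sup_y\frac{g_m(y)}{f_1(y)}.
\end{align*}
The sequences $J_m$ and $\Lambda(m)/m$ are nondecreasing, $0\le J_m\le\Lambda(m)/m$, and $J_m\to\infty$.
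\end{lem}

\begin{proof}
H\"older's inequality gives $E\prod_{i=1}^m w_\theta(z_i)\le\prod_{i=1}^m\|w_\theta(z_i)\|_m$, with equality when the $z_i$ coincide. This proves the identity. Monotonicity follows from that of $L^m$ norms. Since $g_1$ dominates a probability density, $J_1\ge0$. Integrating $g_m\le e^{\Lambda(m)/m}f_1$ gives $J_m\le\Lambda(m)/m$.

For $x\ne0$ and any $y$, the continuous function $\theta\mapsto\phi_\theta(x,y)$ is unbounded. As $\Pi$ has full support, $g_m(y)\uparrow\infty$. Monotone convergence gives $J_m\to\infty$.
\end{proof}

The next lemma covers both kinds of density, with $H=\emptyset$ in the diffuse case. Put
\begin{align*}
q_{s,\theta}(z)=s1\{y\notin H\}+(1-s)w_\theta(z),\qquad
Z(U)=\int_U\int\prod_{i\in\Kc\cup\Lc}q_{s,\theta}(z_i)\,\mu(ds)\,\Pi(d\theta).
\end{align*}
The posterior probability of $U$ is $Z(U)/Z(\Theta)$. By (\ref{s:local}) and Fatou's lemma, $M=E_0\log q_{s,\theta}$ is upper semicontinuous, with values in $[-\infty,\infty)$.

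\begin{lem}
\label{lem:wald}
Let $U$ be compact, $a>\max_{\Sc\times U}M$ and $a'<M^*$. There is a constant $C$ such that, almost surely for all large $n$, simultaneously for all $m$ and $z_\Lc\in\Zc^m$,
\begin{align*}
Z(U)\le e^{na+Cm},\qquad Z(\Theta)\ge e^{na'-Cm}.
\end{align*}
\end{lem}

\begin{proof}
For the upper bound we follow \cite{wald}. By monotone convergence, each point of $\Sc\times U$ has a neighborhood $W$ with $E_0\sup_W\log q_{s,\theta}<a$. A finite cover and the strong law give $\sup_{\Sc\times U}\sum_{i\in\Kc}\log q_{s,\theta}(z_i)\le na$ for large $n$. By (\ref{s:local}), each outlier contributes a factor of at most $e^C$.

For the lower bound, note that $q_{s,\theta}\ge(1-s)q_{0,\theta}$ and $q_{s,\theta}\ge s\,q_{1,\theta}$. If $0$ or $1$ belongs to $\Sc$, it is a limit of points of $\Sc\cap(0,1)$. Hence $M>a'$ at some point with $s\in\Sc\cap(0,1)$. On a compact neighborhood $W\subset(0,1)\times\Theta$ of this point, $|\log q_{s,\theta}(z)|$ is bounded uniformly in $z$. So $M$ is continuous on $W$, and after shrinking $W$ we have $M>a'$ there.

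The set $W$ has positive prior probability $\pi_W$. Let $E_W$ denote prior expectation conditional on $W$. By Jensen's inequality,
\begin{align*}
\log Z(\Theta)\ge\log\pi_W-Cm+\sum_{i\in\Kc}E_W\log q_{s,\theta}(z_i).
\end{align*}
The summands are independent, identically distributed and bounded, with mean greater than $a'$. The strong law finishes the proof.
\end{proof}

The last lemma shows that a remote parameter value gains almost nothing from the clean data, except from $p$ points that it may interpolate. Those points will be counted as additional outliers. This is why no condition on the prior near $\sigma=0$ is needed.

\begin{lem}
\label{lem:remote}
Let $f_1$ be diffuse, assume (\ref{eq:C1}) and (\ref{eq:C2}), and put $\psi_\theta=\log(1+w_\theta/\bar s)$. For every $\delta>0$ there is a compact $U_\delta\subset\Theta$ with the following properties.
\begin{itemize}
\item[\rm(a)] $E_0\psi_\theta\le\delta$ for all $\theta\notin U_\delta$.
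\item[\rm(b)] Almost surely for all large $n$, every $\theta\notin U_\delta$ admits a set $T\subset\Kc$ with $|T|=p$ and $\sum_{i\in\Kc\setminus T}\psi_\theta(z_i)\le\delta n$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\xi_\eta(y)=\log[1+\eta/\{\bar sf_1(y)\}]$. By (\ref{eq:C2}), $\xi_1$ is integrable. We can therefore choose $\eta\in(0,1)$ and $\Gamma>0$ so that $r=\xi_\eta+\xi_11\{\xi_1>\Gamma\}$ satisfies $E_0r<\delta/2$.

Let $\Delta_\theta=\{z:\phi_\theta(z)>\eta\}$. We have $\psi_\theta\le\xi_\eta$ outside $\Delta_\theta$, and $\psi_\theta\le\xi_1+\log^+(1/\sigma)$ everywhere. Thus
\begin{align}
0\le\psi_\theta\le r+\{\Gamma+\log^+(1/\sigma)\}1_{\Delta_\theta}. \label{s:split}
\end{align}
The set $\Delta_\theta$ is the slab $|y-x^\top\beta|<d(\sigma)$, where
\begin{align*}
d(\sigma)=\sigma\big[2\log^+\{1/(\sqrt{2\pi}\,\eta\sigma)\}\big]^{1/2}.
\end{align*}
The function $d$ is bounded, vanishes for large $\sigma$, and is at most $\sqrt\sigma$ for small $\sigma$. Since $P_0(\Delta_\theta)\le2b\,d(\sigma)$, the inequality
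\begin{align}
\{\Gamma+\log^+(1/\sigma)\}P_0(\Delta_\theta)\le\delta/4 \label{s:slab}
\end{align}
holds for all $\beta$ when $\sigma$ is outside a compact subinterval of $(0,\infty)$.

If $\|\beta^{(j)}\|\to\infty$ and $\beta^{(j)}/\|\beta^{(j)}\|$ converges, then $|x^\top\beta^{(j)}|\to\infty$ almost surely by (\ref{eq:C1}). By compactness of the unit sphere, $P_0(|y-x^\top\beta|\le\sup d)\to0$ as $\|\beta\|\to\infty$. Hence (\ref{s:slab}) holds outside a compact set $U_\delta$. Together with (\ref{s:split}), this proves (a).

For (b), let $N_\theta$ be the number of clean points in $\Delta_\theta$. Slabs form a class of finite Vapnik--Chervonenkis dimension $v$. For such a class, the probability that empirical and true probabilities differ by more than $\ep$ on some set is at most $8(n+1)^ve^{-n\ep^2/32}$ \citep[Chapters 12 and 13]{dgl}. Take $\ep=n^{-1/3}$. By the Borel--Cantelli lemma and the strong law, almost surely for large $n$,
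\begin{align*}
N_\theta\le nP_0(\Delta_\theta)+n^{2/3}\ \text{ for all }\theta,\qquad \sum_{i\in\Kc}r(y_i)\le\delta n/2 .
\end{align*}
If $\theta\notin U_\delta$ and $\sigma\ge n^{-2p-6}$, then (\ref{s:split}) and (\ref{s:slab}) give
\begin{align*}
\sum_{i\in\Kc}\psi_\theta(z_i)\le3\delta n/4+n^{2/3}\{\Gamma+(2p+6)\log n\}\le\delta n
\end{align*}
for large $n$, and any $T$ will do.

If $\sigma<n^{-2p-6}$, then $d(\sigma)\le n^{-p-3}$ for large $n$. Consider $p+1$ clean points and condition on their covariates. Choose numbers $a_i$ with $\sum_ia_ix_i=0$ and $\max_i|a_i|=1$. If these points lie in a slab of half-width $n^{-p-3}$, then $|\sum_ia_iy_i|\le(p+1)n^{-p-3}$. This event has probability at most $2b(p+1)n^{-p-3}$. The union over all sets of $p+1$ points has probability $O(n^{-2})$. So, almost surely for large $n$, we have $N_\theta\le p$ whenever $\sigma<n^{-2p-6}$. Take $T$ to contain the points in $\Delta_\theta$ and apply (\ref{s:split}).
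\end{proof}

\section{Proof of Theorem \ref{thm:fixed}}

Let $\tau=(1-s)/s$ and let $E_\Kc$ denote expectation under $\Pi_\Kc$. Put
\begin{align*}
\ell(\theta)=\sum_{i\in\Lc}\log\{1+\tau w_\theta(z_i)\}\ge0,\qquad R=E_\Kc e^{\ell}.
\end{align*}
When $R<\infty$, we have $\KL=\log R-E_\Kc\ell$.

(i) By the H\"older and Minkowski inequalities,
\begin{align*}
\KL\le\log R\le\sum_{i\in\Lc}\log\{1+\tau g_m(y_i;\Pi_\Kc)/f_1(y_i)\},
\end{align*}
which proves sufficiency.

For necessity, let all outliers equal $z$, so that $R\ge1+\tau^mE_\Kc w_\theta(z)^m$. Let $U$ be compact with $a=\Pi_\Kc(U)\in(0,1)$. Jensen's inequality on the complement of $U$ gives $E_\Kc\ell\le\sup_U\ell+(1-a)\log\{R/(1-a)\}$. Therefore
\begin{align*}
a\log R\le\KL+\sup_U\ell+(1-a)\log\{1/(1-a)\}.
\end{align*}
If the posterior is $m$-robust, (\ref{s:local}) shows that $R$ is bounded in $z$. Letting $|y|\to\infty$ and then $a\to1$ shows that $R\to1$ uniformly in $x$. The stated condition follows.

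(ii) The density of $\Pi_\Kc$ with respect to $\Pi$ is proportional to $G=\prod_{i\in\Kc}\{1+\tau w_\theta(z_i)\}\ge1$. Hence $g_m\le Cg_m(\cdot\,;\Pi_\Kc)$. By (i), $m$-robustness implies $g_m\le Cf_1$, and so $J_m<\infty$.

(iii) Necessity follows from (ii). Suppose that all $J_m$ are finite. Theorem~\ref{thm:best}(ii), proved independently below, provides a diffuse density with $\Lambda(m)<\infty$ for all $m$. For this density, H\"older's inequality gives $G\in L^2(\Pi)$. Thus $\Pi_\Kc$ is proper and $E_\Kc w_\theta(z)^m\le C\|w_\theta(z)\|_{2m}^m$. The family $\{w_\theta(z)\}_{z}$ is bounded in $L^{2m+1}(\Pi)$. By (\ref{s:local}) and uniform integrability, $\sup_x\|w_\theta(x,y)\|_{2m}\to0$ as $|y|\to\infty$. Now apply (i). \hfill$\Box$

\section{Proof of Theorem \ref{thm:threshold}}

For $s\in\Sc$ we have $q_{s,\theta}\le\bar s\,e^{\psi_\theta}$. By Lemma~\ref{lem:remote}(a), $M\le\log\bar s+\delta$ outside $\Sc\times U_\delta$. Take $\delta<D$. Since $M$ is upper semicontinuous, $M^*$ is finite and attained, and $\Theta^*$ is nonempty and compact.

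(i) By Lemma~\ref{lem:holder}, $\Lambda$ is nondecreasing and $\Lambda(m)/m\to\infty$. The hypothesis therefore implies $m_n=o(n)$. Choose $\delta>0$ with $\Lambda(m_n+p)\le n(D-3\delta)$ for large $n$.

Let $m\le m_n$ and $j=m+p$. Since $\Lambda(j)\ge0$, we have $\|1+w_\theta(z)/\bar s\|_j\le(2/\bar s)e^{\Lambda(j)/j}$ for all $z$. Lemma~\ref{lem:remote}(b) and H\"older's inequality give
\begin{align*}
Z(\Theta\setminus U_\delta)
&\le\bar s^{\,n}e^{\delta n}\sum_{T\subset\Kc,\ |T|=p}E\prod_{i\in T\cup\Lc}\{1+w_\theta(z_i)/\bar s\}\\
&\le\bar s^{\,n}e^{\delta n}n^p(2/\bar s)^{m+p}e^{\Lambda(m+p)}
\le e^{n(M^*-2\delta)+o(n)}.
\end{align*}
The set $U_\delta\setminus O$ is compact and disjoint from $\Theta^*$. By Lemma~\ref{lem:wald}, $Z(U_\delta\setminus O)\le e^{na+o(n)}$ for some $a<M^*$. The same lemma gives $Z(\Theta)\ge e^{na'-o(n)}$, where we choose $a'$ with $\max(a,M^*-2\delta)<a'<M^*$. All these bounds are uniform in $m\le m_n$ and $z_\Lc$. Also $Z(U_\delta)<\infty$, so the posterior is proper. Dividing the upper bounds by the lower bound proves (i).

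(ii) Put $\lambda_n=\min\{\Lambda(m_n),(n+m_n)^2\}-1$. Then $\liminf_n\lambda_n/n>D$, and $m_n=o(\lambda_n)$ because $\Lambda(m)/m\to\infty$. By Lemma~\ref{lem:holder} there is $\zeta_n\in\Zc$ with $Ew_\theta(\zeta_n)^{m_n}\ge e^{\lambda_n}$. Let all outliers equal $\zeta_n$.

Given $\delta>0$, choose $[s_1,s_2]\subset(0,1)$ with positive $\mu$-measure and $s_1\ge\bar se^{-\delta}$. Bound each clean factor below by $s$ and each outlier factor below by $(1-s)w_\theta$. This gives
\begin{align*}
Z(\Theta)\ge\mu([s_1,s_2])\,\bar s^{\,n}e^{-\delta n}(1-s_2)^{m_n}e^{\lambda_n}.
\end{align*}
For compact $U$, Lemma~\ref{lem:wald} gives $Z(U)\le e^{n(M^*+\delta)+Cm_n}$. Hence
\begin{align*}
Z(U)/Z(\Theta)\le\exp[\,n(D+2\delta)-\{1-o(1)\}\lambda_n],
\end{align*}
which tends to zero exponentially when $\delta$ is small. A countable exhaustion of $\Theta$ by compact sets gives a single null set for all $U$. \hfill$\Box$

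\section{Proof of Theorem \ref{thm:best}}

Restricting the integral in $g_1$ to $\{\|\beta\|\le1,\ \omega\le\sigma\le2\omega\}$ shows that $g_m(y)\ge g_1(y)\ge c_\omega e^{-y^2/\omega^2}$ for every $\omega>0$. Any density that dominates a positive multiple of some $g_m$ is therefore diffuse.

(i) By Lemma~\ref{lem:holder}, the inequality holds and $e^{-J_m}g_m$ attains equality. Conversely, equality implies $f_1\ge e^{-J_m}g_m$. Both sides integrate to one, so they agree almost everywhere.

(ii) For each integer $j>J_1$, let $m(j)$ be the largest $m$ with $J_m\le j$. It exists because $J_m\to\infty$. The function
\begin{align*}
\tilde f=\sum_{j>J_1}\frac{e^{-j}}{j(j+1)}\,g_{m(j)}
\end{align*}
has integral at most one. Let $f^*\ge\tilde f$ be its normalization. Given $m$, take $j=\lfloor J_m\rfloor+1$. Then $m\le m(j)$, so
\begin{align*}
g_m\le g_{m(j)}\le j(j+1)e^jf^*\le(J_m+2)^2e^{J_m+1}f_1/\ep .
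\end{align*}
The claim follows from Lemma~\ref{lem:holder}.

(iii) Let $w^\ep_\theta$, $M_\ep$ and $D_\ep$ refer to the mixture, and $w_\theta$, $M$ and $D$ to $f$. Since $w^\ep_\theta\le w_\theta/(1-\ep)$, we have $D_\ep\le D-\log(1-\ep)$. Also $w_\theta^\ep\to w_\theta$ wherever $f^*(y)<\infty$, hence $P_0$-almost surely. Bounded convergence gives $M_\ep(s,\theta)\to M(s,\theta)$ for $s\in(0,1)$. As shown in the proof of Lemma~\ref{lem:wald}, these values of $s$ suffice to compute $M^*$. Thus $\liminf_{\ep\to0}D_\ep\ge D$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:gap}}

Put $t=(1+\|\beta\|^2)^{1/2}/\sigma$, $\sigma_+=\max(1,\sigma)$ and $r=(y-x^\top\beta)/\sigma$. Then $1/\sigma\le t$, and the sets $\{\sigma\le a,\ t\le a\}$ are compact in $\Theta$.

Since $\Xc$ is bounded, $1+|y|\le C\sigma(1+t)(1+|r|)$. By (\ref{eq:gap}) and the boundedness of $(1+|r|)^{1+\alpha}e^{-r^2/2}$, we obtain $w_\theta(z)\le C\sigma^\alpha(1+t)^{1+\alpha}$. This gives the first of the following bounds, and $1/\sigma\le t$ gives the other two:
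\begin{align*}
q_{s,\theta}(z)&\le C\sigma_+^\alpha(1+t)^{1+\alpha}&&\text{for all }z,\\
q_{s,\theta}(z)&\le\{1+1/h(y)\}(1+t)&&\text{for all }z,\\
q_{s,\theta}(z)&\le\sigma_+^{-1}(1+t)e^{-r^2/2}&&\text{for }y\in H .
\end{align*}
We use them for the outliers, the clean points outside $H$ and the $k$ clean points inside $H$, respectively. Let $\lambda$ be the smallest eigenvalue of $\sum z_iz_i^\top$, summed over the last group. Then $\sum r_i^2\ge\lambda t^2$ over that group. With $G=\prod_{i\in\Kc}\{1+1/h(y_i)\}$, we get
\begin{align}
\prod_{i\in\Kc\cup\Lc}q_{s,\theta}(z_i)\le C^mG\,\sigma_+^{m\alpha-k}(1+t)^{n+m(1+\alpha)}e^{-\lambda t^2/2}. \label{s:gap}
\end{align}

(i) Here $\lambda>0$. If $m\alpha\le k$, the right side of (\ref{s:gap}) is bounded, and so it is integrable for every proper prior. Its integral over $\beta$ is at most $C\sigma_+^{m\alpha-k}\sigma^pe^{-c/\sigma^2}$. It is therefore integrable against $d\beta\,d\sigma/\sigma$ if $m\alpha<k-p$. The same holds with $m=0$, so all the posteriors are proper. Now
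\begin{align*}
0\le\KL=\log E_\Kc\prod_{i\in\Lc}q_{s,\theta}(z_i)-\sum_{i\in\Lc}E_\Kc\log q_{s,\theta}(z_i).
\end{align*}
The first term is bounded above by (\ref{s:gap}). By dominated convergence, it tends to $m\log s$ along every sequence with $\min_{i\in\Lc}|y_i|\to\infty$. For $y\notin H$ we have $-\log q_{s,\theta}\le-\log s$, so $\KL\to0$ along every such sequence. For $y\in H$ we have $-\log q_{s,\theta}\le C(1+\log\sigma_++t^2)$, which is $\Pi_\Kc$-integrable by (\ref{s:gap}) with $m=0$. Hence $\KL$ is bounded.

(ii) Almost surely, $k/n\to\rho$ and $n^{-1}\log G$ has a finite limit. Also $\lambda/n$ converges to the smallest eigenvalue of $E_0[zz^\top1\{y\in H\}]$. This is positive, because (\ref{eq:C1}) gives $P_0(u^\top z=0)=0$ for every $u\ne0$. By (\ref{s:gap}), there are nonrandom constants such that, for large $n$ and all $m\le m_n$,
\begin{align*}
\frac1n\sum_{i\in\Kc\cup\Lc}\log q_{s,\theta}(z_i)\le F(\theta):=C-c\log\sigma_+-ct^2 .
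\end{align*}
The superlevel sets of $F$ are compact. Lemma~\ref{lem:wald} and $m_n=O(n)$ give $Z(\Theta)\ge e^{-C'n}$. The complement of $U=\{F\ge-C'-1\}$ thus has posterior probability at most $e^{-n}$.

Taking $m=0$ and $n\to\infty$ at a fixed $(s,\theta)$ shows that $M(s,\theta)\le F(\theta)$. Hence $\Theta^*$ is nonempty and compact. Take the set $U$ obtained above for $m_n=\lfloor n\rho/(2\alpha)\rfloor$. By Lemma~\ref{lem:wald}, $Z(U\setminus O)/Z(\Theta)\le e^{-cn+Cm}$. This tends to zero uniformly over $m\le\ep n$ when $\ep$ is small.

(iii) Let $W_n=\{\|\beta\|\le1,\ \omega_n\le\sigma\le2\omega_n\}$. Since $\Pi$ has full support, we can let $\omega_n\to\infty$ so slowly that $\Pi(W_n)\ge e^{-n}$ for large $n$. Restrict $s$ to a compact subinterval of $(0,1)$ with positive $\mu$-measure. On $W_n$, each outlier has $q_{s,\theta}\ge c\,\omega_n^\alpha$, each clean point in $H$ has $q_{s,\theta}\ge c/\omega_n$, and each other clean point has $q_{s,\theta}\ge c$. Therefore
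\begin{align*}
Z(\Theta)\ge c^{\,n+m_n}\omega_n^{m_n\alpha-k}.
\end{align*}
For some $\delta>0$, almost surely for large $n$, we have $m_n\alpha-k\ge\delta(n+m_n)$. For compact $U$, (\ref{s:local}) gives $Z(U)\le C^{n+m_n}$. Hence $Z(U)/Z(\Theta)\le(C\omega_n^{-\delta})^{n+m_n}\to0$. \hfill$\Box$

\section{Proofs of Propositions \ref{prop:normal} and \ref{prop:hs}}

\noindent{\bf Proof of Proposition \ref{prop:normal}.}
Put $a=(1+m\,x^\top Vx)^{1/2}$. Integrating out $\beta$ gives
\begin{align}
E\phi_\theta(x,y)^m=(2\pi)^{-m/2}a^{-1}E\Big[\sigma^{-m}\exp\Big(-\frac{my^2}{2a^2\sigma^2}\Big)\Big]. \label{s:gauss}
\end{align}

(i) For the inverse-gamma prior, the last expectation equals
\begin{align*}
\frac{B^A\,\Gamma(A+m/2)}{\Gamma(A)}\Big(B+\frac{my^2}{2a^2}\Big)^{-A-m/2}.
\end{align*}
Its $m$th root is proportional to the stated Student-$t$ density. For fixed $m$, it follows that $g_m(y)\asymp(1+|y|)^{-1-2A/m}$, which gives the condition for $\Lambda(m)<\infty$.

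Next, $c\le d\Pi_\Kc/d\Pi\le C(1+\sigma^{-n})$, and $\sigma^{-n}\Pi$ is a multiple of the conjugate prior with $A+n/2$ in place of $A$. Hence $g_m(\cdot\,;\Pi_\Kc)\asymp g_m$, and Theorem~\ref{thm:fixed}(i) applies.

(ii) These priors have $E\sigma^{-m}=\infty$ for all large $m$. By (\ref{s:gauss}) and monotone convergence, $g_m(y)\to\infty$ as $y\to0$.

(iii) The three priors share two properties. First, $Ee^{c_0|\log\sigma|}<\infty$ for some $c_0\in(0,1]$. Second, $\Pi(|\log\sigma-u|\le1)\ge e^{-C(1+|u|)}$ for all $u$ in a half-line. The half-line is $[0,\infty)$ for the inverse-gamma and scaled-beta priors, and $(-\infty,0]$ for the gamma prior.

Let $\kappa(u)=\exp(u-e^{2u}/2)$. For $y\ne0$, (\ref{s:gauss}) can be written as
\begin{align*}
|y|\,\|\phi_\theta(x,y)\|_m=(2\pi)^{-1/2}a^{1-1/m}\,\|\kappa(\log|y|-\log a-\log\sigma)\|_m .
\end{align*}
We have $\kappa(u)\le e^{-|u|}$, so $\kappa(u)^m\le e^{-c_0|u|}$. The first property and $1\le a\le C\sqrt m$ now give
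\begin{align}
|y|\,g_m(y)\le C\sqrt m\,\exp\big(-c_0\big|\log|y|\big|/m\big), \label{s:up}
\end{align}
with $C$ independent of $m$.

For a lower bound, fix a nonzero $x\in\Xc$, so that $a^{1-1/m}\asymp\sqrt m$. The function $\kappa$ is bounded away from zero on $[-1,1]$. By the second property,
\begin{align}
|y|\,g_m(y)\ge c\sqrt m\quad\text{if $|y|=ae^u$, $u$ is in the half-line, and }m\le|u|\le2m. \label{s:low}
\end{align}
Integrating (\ref{s:up}) and (\ref{s:low}) with respect to $\log|y|$ gives $\int g_m\asymp m^{3/2}$. Also, (\ref{s:up}) gives $\sup_y g_m/f^\circ\le Cm^{3/2}\log^2(e+m)$. Lemma~\ref{lem:holder} yields both claims.

(iv) For $|y|\ge1$ we have $|y|f^{\rm heavy}(y)\asymp(1+\log|y|)^{-1-\gamma}$. By (\ref{s:up}) and (\ref{s:low}), the supremum of $g_m/f^{\rm heavy}$ over $|y|\ge1$ is of exact order $m^{3/2+\gamma}$. For $|y|\le1$, we have $g_m(y)\le\|1/\sigma\|_m=O(\sqrt m)$, and $f^{\rm heavy}$ is bounded away from zero. The claim follows from Lemma~\ref{lem:holder}. \hfill$\Box$

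\bigskip
\noindent{\bf Proof of Proposition \ref{prop:hs}.}
Fix $x\in\Xc$ with $j$th coordinate $x^{(j)}\ne0$. Consider the parameters with $\sigma\in[1,2]$, $|\beta_j-y/x^{(j)}|\le1$ and all other coefficients in $[-1,1]$. On this set, $\phi_\theta(x,y)\ge c$ with $c$ independent of $y$. The set has prior probability at least $c(1+|y|)^{-1-\nu}$. Hence $g_m(y)\ge c(1+|y|)^{-(1+\nu)/m}$, which is not integrable when $m\ge1+\nu$. \hfill$\Box$

\end{document}
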